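# A Computational Transition at the Well-Posedness Threshold for Plug-and-Play Deblurring with Saturating Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) methods restore an image by seeking a fixed point of an iteration that alternates a data-fidelity step and a denoiser. Their convergence theory offers sufficient conditions, mainly contraction-type bounds or a gradient structure of the denoiser. We ask what is necessary, for deblurring with one fixed denoiser, one fixed kernel and an arbitrary algorithm. We consider zero boundary conditions and *saturating* convolutional denoisers, which are bounded, smooth, analytic on positive images and switched off at nonpositive pixels. Call a kernel well-posed if the fixed point is always unique and depends on the observation with a Lipschitz constant polynomial in the image size. Such kernels admit a polynomial-time algorithm. Our main result is a converse. If the denoiser is not a gradient field, then every kernel on the boundary of the well-posed set has arbitrarily small signed perturbations for which finding a fixed point is PPAD-complete, even at constant pixelwise accuracy. Consequently, unless PPAD has polynomial-time algorithms, a saturating denoiser is tractable for all kernels obeying the usual stepsize condition if and only if it is a gradient field or all these kernels are well-posed.

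## 1. Introduction

Image deblurring is classically posed as the minimization of $\lambda f+\phi$, where
$$f(x)=\tfrac12\|k*x-y\|^2 \tag{1}$$
compares the blurred image with the observation $y$, $\phi$ is a regularizer and $\lambda>0$. Plug-and-Play (PnP) methods (Venkatakrishnan et al., 2013) substitute a denoiser $D$ for the proximal operator of $\phi$ in a splitting scheme. With Proximal Gradient Descent (PGD), ADMM or Douglas–Rachford splitting, the reconstructions obtained at fixed points are the solutions of
$$x=D\big(x-\lambda\nabla f(x)\big). \tag{2}$$

There are two main ways to guarantee that (2) can be solved. One is to restrict how much $D$ expands distances. The other is to make $D$ *conservative*, that is, $D=\mathrm{Id}-\nabla g$ for a potential $g$. Hurault et al. (2022b) show that such a denoiser is the proximal operator of a possibly nonconvex function when $\nabla g$ is contractive. They deduce an $O(1/K)$ rate for the smallest squared residual of PnP-PGD when $\lambda L_f<1$, where $L_f$ is the Lipschitz constant of $\nabla f$. This second approach allows (2) to have many isolated solutions, as one expects from a multimodal prior.

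Both approaches constrain the network, so one would like to know whether they can be dispensed with. An example of divergence does not answer this question, because another algorithm might solve the same equation. A lower bound built on an artificial forward matrix does not answer it for deblurring. In practice the network and the blur are fixed, and only $y$ changes.

**Contributions.** We study this setting for the saturating convolutional denoisers of Assumption 3.1, with zero boundary conditions and worst-case observations.

- Equation (2) is solvable in polynomial time whenever it is well-posed, meaning that its solution is unique and polynomially stable with respect to $y$ (Theorem 4.1).
- For every non-conservative saturating denoiser, hardness begins where well-posedness ends. Arbitrarily close in $\ell^1$ to any kernel on the threshold, there is a ball of signed kernels whose rational, finitely supported members make the problem PPAD-complete at constant accuracy (Theorem 4.2). This is the main result.
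- Unless PPAD has polynomial-time algorithms, this characterizes the saturating denoisers that are tractable for all kernels with $\lambda L_f<1$ (Corollary 4.4). A denoiser that makes one such kernel ill-posed is tractable for all of them exactly when it is a gradient step.

## 2. Related works

**Nonexpansive denoisers.** Convergence is known for proximal maps of convex functions (Sreehari et al., 2016), for contractive residuals with strongly convex data terms (Ryu et al., 2019), and for firmly nonexpansive or pseudo-contractive networks (Pesquet et al., 2021; Wei et al., 2024). Chan et al. (2017) only need a bounded residual, but they let the denoising strength vanish, so their limit need not solve (2) for a fixed $D$.

**Gradient step and proximal denoisers.** Conservative networks were used for convergent PnP by Cohen et al. (2021) and Hurault et al. (2022a). The proximal analysis of Hurault et al. (2022b) has been extended to larger $\lambda$ (Hurault et al., 2024) and to annealed noise levels (Hurault, 2026). Pritchard and Parhi (2026) obtain convergence from the architecture. All these results give sufficient conditions. The closest necessary condition that we know is due to Reehorst and Schniter (2019): a residual with a nonsymmetric Jacobian is not the gradient of any regularizer. This excludes one variational interpretation, but it does not exclude an efficient algorithm.

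**Complexity of fixed points.** The class PPAD (Papadimitriou, 1994) captures approximate Brouwer fixed points, and its complete problems are believed to have no polynomial-time algorithm. We reduce from the Pure-Circuit problem of Deligkas et al. (2022). The form of our statement is modelled on the computational transition at the uniqueness threshold of the hard-core model (Weitz, 2006; Sly, 2010), although the proofs are unrelated. Two ideas come from circuit theory. Symmetric couplings provide an energy (Hopfield, 1984), and a one-way coupling can be assembled from symmetric elements and a non-reciprocal one, such as the gyrator of Tellegen (1948).

## 3. Saturating denoisers and well-posed kernels

Images live on $W_N=\{1,\dots,N\}^2$ and are extended by zero to $\mathbb Z^2$. Unmarked norms are Euclidean. A convolutional denoiser with receptive radius $r$ acts on all image sizes through one function $\Psi$:
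$$D_N(v)_p=\Psi\big((v_{p+q})_{\|q\|_\infty\le r}\big),\qquad p\in W_N .$$
We drop the index $N$ when it is clear and write $J_D$ for the Jacobian. The denoiser is *conservative* if every $D_N$ is a gradient, or equivalently if all its Jacobians are symmetric.

**Assumption 3.1 (Saturating denoiser).**

1. $\Psi$ is bounded and $\mathcal C^1$, with a bounded Lipschitz gradient. At rational points it can be evaluated to $m$ bits in time polynomial in $m$ and the input length.
2. $\Psi(v)=\Psi(v_+)$, where $v_+$ is the entrywise positive part, and $\Psi(v)=0$ when the central pixel satisfies $v_0\le0$. The scalar function $D_1$ has a positive derivative somewhere.
3. Every $D_N$ is real analytic on $(0,\infty)^{W_N}$.

This assumption is in force throughout. It implies that $\|D(v)\|_\infty\le B$ and that $D$ and $J_D$ are $\Lambda$-Lipschitz, with integers $B,\Lambda$ independent of $N$.

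*Remark 3.2.* The assumption amounts to a smooth clipping of intensities. Let $\mathrm{Id}-\mathcal N$ be a shift-equivariant residual network with finite receptive field, rational weights and Softplus activations. For an integer $M\geq 1$, put $s(t)=0$ for $t\le0$ and
$$s(t)=M\tanh\Big(\frac tM-\frac{\arctan(Mt)}{M^2}\Big)\quad\text{for }t>0 .$$
Then $D(v)=s(v)-s'(v)\odot\mathcal N(s(v))$ is saturating. As $M\to\infty$, it tends to $\mathrm{Id}-\mathcal N$ in $\mathcal C^1$ on compact sets of positive images. It is conservative if $\mathcal N$ is a gradient.

A *kernel* is a nonzero, finitely supported function $k:\mathbb Z^2\to\mathbb R$. We absorb $\sqrt\lambda$ into $k$ and $y$, so that $\lambda=1$ from now on. The kernel is *admissible* if its Fourier transform satisfies $\|\hat k\|_\infty<1$. This is the condition $\lambda L_f<1$, uniformly in the image size.

For $x\in\mathbb R^{W_N}$, let $Ax=k*x$, an array on $W_N+\operatorname{supp}k$. Set $P=\mathrm{Id}-A^\top A$ and $b=A^\top y$. Equation (2) reads
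$$x=\mathcal T(x):=D(Px+b).$$
Through $v=Px+b$ and $x=D(v)$, its solutions are in bijection with those of
$$\Theta(v):=v-PD(v)=b. \tag{3}$$

**Definition 3.3.** A kernel is *well-posed* for $D$ if there is $C$ such that, for all $N\ge2$, every $y$ has exactly one fixed point $x(y)$ and the map $y\mapsto x(y)$ is $N^C$-Lipschitz. Otherwise it is *ill-posed*. It is a *threshold kernel* if each of its $\ell^1$-neighborhoods contains kernels of both kinds.

Well-posedness is governed by the smallest singular value
$$\gamma_N(k)=\inf_{v\in\mathbb R^{W_N}}\sigma_{\min}\big(\mathrm{Id}-PJ_D(v)\big).$$

**Proposition 3.4** (proof in Appendix A)**.**

- (i) If $\gamma_N(k)>0$, then $\Theta$ is a diffeomorphism of $\mathbb R^{W_N}$ with a $1/\gamma_N(k)$-Lipschitz inverse.
- (ii) $k$ is well-posed if and only if $\gamma_N(k)\ge N^{-C}$ for some $C$ and all $N\ge2$.
- (iii) $\gamma_N(k)$ is continuous in $k$ for the $\ell^1$ norm and nonincreasing in $N$.

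## 4. Complexity analysis of PnP deblurring

Fix $D$ and a rational kernel $k$. The problem $\mathrm{Deblur}(D,k)$ takes an image size, a rational observation $y$ given pixel by pixel, and a rational $\varepsilon\in(0,1)$. It asks for a rational image $x$ such that
$$\|x-\mathcal T(x)\|_\infty\le\varepsilon .$$
We call it *tractable* if it can be solved in time polynomial in the input length and $1/\varepsilon$. Since $\mathcal T$ is a Lipschitz, polynomial-time computable self-map of $[-B,B]^{W_N}$, the problem always has a solution and belongs to PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

### 4.1 Well-posed kernels and conservative denoisers

**Theorem 4.1** (Tractable cases, proof in Appendix B)**.** *Let $D$ be saturating and let $k$ be a rational kernel.*

- (i) *If $k$ is well-posed, $\mathrm{Deblur}(D,k)$ can be solved in time polynomial in the input length and $\log(1/\varepsilon)$.*
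- (ii) *If $D$ is conservative and $k$ is admissible, $\mathrm{Deblur}(D,k)$ is tractable, whether or not $k$ is well-posed.*

Both parts use standard methods. The first is a damped Newton iteration. The second is relaxed PnP-PGD, analyzed by a descent argument in the spirit of Hurault et al. (2022a,b).

### 4.2 Hardness at the threshold

**Theorem 4.2** (Hardness for non-conservative denoisers, proof in Appendix C)**.** *Let $D$ be saturating and not conservative, let $k_c$ be a threshold kernel, and let $\eta>0$. There are $\varepsilon_0>0$ and a nonempty open ball $\mathcal B\subset\ell^1(\mathbb Z^2)$, contained in the $\eta$-neighborhood of $k_c$, such that for every rational kernel $k\in\mathcal B$ the problem $\mathrm{Deblur}(D,k)$ is PPAD-complete, even with $\varepsilon=\varepsilon_0$ fixed.*

For these kernels, no method with polynomial-time iterations has a residual bound $\mathrm{poly}(\text{input length})\cdot K^{-c}$ after $K$ iterations, for any $c>0$, unless PPAD has polynomial-time algorithms.

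The difficulty is that $A^\top A$ is symmetric, shift invariant, almost prescribed and independent of the instance. The whole circuit must therefore be written in $y$. The proof has three ingredients.

1. The observation switches off all pixels outside a family of separated windows. Each window then solves its own small deblurring problem.
2. Near the threshold, some window amplifies its input by a factor that exceeds any given power of its size. After rescaling, its response converges to a nonconstant function of sublinear growth, from which logic gates can be built.
3. Faint echoes added to the kernel couple the windows symmetrically. Passing these couplings through a window with a nonsymmetric Jacobian makes them one-way.

Only the last step uses that $D$ is not conservative.

*Remark 4.3.* The echoes have both signs and may lie far from the support of $k_c$. The hard observations are adversarial, and $\varepsilon_0$ depends on $D$, $k_c$ and $\eta$. Nothing is claimed about $k_c$ itself, or about ill-posed kernels far from the threshold.

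### 4.3 Necessity of the gradient structure

**Corollary 4.4** (Dichotomy, proof in Appendix D)**.** *Let $D$ be saturating.*

- (i) *If $D$ is conservative, or if all admissible kernels are well-posed, then $\mathrm{Deblur}(D,k)$ is tractable for every rational admissible $k$.*
- (ii) *Otherwise, there is a rational admissible $k$ for which $\mathrm{Deblur}(D,k)$ is PPAD-complete at some constant accuracy.*

Two Jacobians can be enough to certify the second case, and the blur can then be arbitrarily mild. Let $\delta_0$ denote the identity kernel.

**Corollary 4.5** (proof in Appendix D)**.** *Let $D$ be saturating. Suppose that $J_D$ is nonsymmetric at some image and has a real eigenvalue greater than $1$ at some, possibly different, image. Then there is $\lambda_c\in(0,1)$ such that every $\ell^1$-neighborhood of $\sqrt{\lambda_c}\,\delta_0$ contains a rational admissible kernel $k$ for which $\mathrm{Deblur}(D,k)$ is PPAD-complete at some constant accuracy.*

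## 5. Conclusion

For saturating denoisers, PnP deblurring is tractable as long as it is well-posed. A gradient step denoiser remains tractable beyond that point, for all admissible kernels. Every other saturating denoiser has PPAD-complete problems arbitrarily close to each threshold kernel, with only the observation as input. In this worst-case sense, the gradient structure underlying the analysis of Hurault et al. (2022b) is necessary. It remains open whether the perturbed kernel can be kept nonnegative, whether saturation can be removed, and whether a similar transition occurs for super-resolution.

## Appendix A. Proof of Proposition 3.4

We write $\check k(p)=k(-p)$. Thus $A^\top y$ is the restriction of $\check k*y$ to $W_N$, and $A^\top A$ has entries $(\check k*k)(p-q)$. We first bound the cost of deconvolution on a finite window.

**Lemma A.1.** *If $k$ is supported in $[-R,R]^2$, then*
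$$\|k*x\|\ge(2N+4R)^{-4R}\,\|k\|_\infty\|x\|\qquad\text{for all }x\in\mathbb R^{W_N}.$$
*Hence $A(A^\top A)^{-1}$ is a right inverse of $A^\top$ of norm at most $(2N+4R)^{4R}/\|k\|_\infty$.*

*Proof.* Identify sequences with polynomials, normed in $L^2$ of the unit circle. Let $x$ have degree less than $n$ and let $|\alpha|\le1$. The coefficients of $x$ are recovered from those of $u=(1-\alpha z)x$ by $x_i=\sum_{j\le i}\alpha^{i-j}u_j$, so $\|x\|\le n\|u\|$. On the circle, $|z-\alpha|=|1-\bar\alpha z|$, and also $|z-\alpha|=|\alpha||1-z/\alpha|$ if $\alpha\ne0$. Therefore
$$\|(z-\alpha)x\|\ge\max(1,|\alpha|)\,\|x\|/n\qquad\text{for all }\alpha\in\mathbb C .$$
Factoring a polynomial $Q$ of degree at most $d$ gives, for $x$ of degree less than $N$,
$$\|Qx\|\ge(2N+2d)^{-d}\max_{|z|=1}|Q(z)|\;\|x\|. \tag{4}$$

In two variables, translate $k$ and write it as $\sum_jk_j(z_2)z_1^j$, with degrees at most $d=2R$. Choose $j$ such that $k_j$ contains the largest coefficient. Apply (4) in $z_1$, using $\max_{z_1}|k(z_1,z_2)|\ge|k_j(z_2)|$, and integrate over $z_2$. Then apply (4) in $z_2$ with $Q=k_j$. ∎

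*Proof of Proposition 3.4.* (i) Hadamard's global inverse function theorem states that a $\mathcal C^1$ self-map of Euclidean space whose Jacobians have uniformly bounded inverses is a diffeomorphism. The Lipschitz bound follows by differentiating $\Theta^{-1}$.

(ii) If $\gamma_N\ge N^{-C}$, then $x(y)=D(\Theta^{-1}(A^\top y))$ is unique and polynomially Lipschitz. Conversely, let $k$ be well-posed. By Lemma A.1 every $b$ is of the form $A^\top y$, so $\Theta$ is bijective, and
$$\Theta^{-1}(b)=b+P\,x\big(A(A^\top A)^{-1}b\big)$$
is $N^{C'}$-Lipschitz for some $C'$. Hence all singular values of $J_\Theta=\mathrm{Id}-PJ_D$ are at least $N^{-C'}$.

(iii) Continuity holds because $\|J_D\|\le\Lambda$ and $P$ depends continuously on $k$. For $N'>N$, extend $v\in\mathbb R^{W_N}$ by the value $-1$. By Assumption 3.1(2), the new Jacobian of $D$ is the old one padded with zeros. The new matrix $J_\Theta^\top$ therefore maps $(u,0)$ to $((\mathrm{Id}-PJ_D(v))^\top u,0)$, which gives $\gamma_{N'}\le\gamma_N$. ∎

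## Appendix B. Proof of Theorem 4.1

Here $C$ depends only on $D$ and $k$.

(i) Start from $v=b$, where the residual $\rho=\|\Theta(v)-b\|$ is at most $CN$, and iterate
$$v^+=v-\tau J_\Theta(v)^{-1}(\Theta(v)-b),\qquad \tau\in(0,1].$$
Since $J_\Theta$ is $C$-Lipschitz,
$$\rho^+\le(1-\tau)\rho+C\tau^2\rho^2/\gamma_N^2 .$$
By Proposition 3.4(ii), an inverse polynomial $\tau$ gives $\rho^+\le(1-\tau/2)\rho$. The image $x=D(v)$ satisfies
$$\|x-\mathcal T(x)\|=\|D(v)-D(v-(\Theta(v)-b))\|\le\Lambda\rho .$$
So $O(\tau^{-1}\log(CN/\varepsilon))$ steps suffice. An error $\delta$ in each step adds $O(\delta/\tau)$ to the final residual. The Jacobian can be computed by finite differences and has a polynomial condition number, so polynomially many bits suffice.

(ii) Write $D=\nabla h$. Admissibility gives $0\preceq P\preceq\mathrm{Id}$. Set
$$\mathcal E(x)=\tfrac12\langle x,Px\rangle-h(Px+b),\qquad\text{so that}\quad\nabla\mathcal E(x)=P(x-\mathcal T(x)).$$
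Start from $x_0=0$, and let $d_n=x_n-\mathcal T(x_n)$ and $x_{n+1}=x_n-\tau d_n$, with $\tau=1/(1+\Lambda)$. The descent lemma for $-h$ and the bound $\|Pd\|^2\le\langle d,Pd\rangle$ give
$$\mathcal E(x_{n+1})\le\mathcal E(x_n)-\Big(\tau-\frac{\tau^2(1+\Lambda)}2\Big)\langle d_n,Pd_n\rangle\le\mathcal E(x_n)-\frac\tau2\|Pd_n\|^2 .$$
The iterates stay in $[-B,B]^{W_N}$, where $\|\nabla\mathcal E\|\le CN$ and $\mathcal E$ varies by at most $CN^2$. Hence $\min_{n<K}\|Pd_n\|^2\le CN^2/K$. Finally, $x=\mathcal T(x_n)$ satisfies $\|x-\mathcal T(x)\|\le\Lambda\|Pd_n\|$. A rounding error $\delta$ within the cube changes $\mathcal E$ by at most $CN\delta$, so inverse polynomial precision suffices. ∎

## Appendix C. Proof of Theorem 4.2

Membership in PPAD was noted in Section 4. Sections C.1 and C.2 contain two independent lemmas, and Sections C.3 to C.6 give the reduction.

### C.1 A hard periodic network

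A *periodic network* has units $i=(t,z)$, where the type $t$ lies in a finite set and the cell $z$ lies in $\mathbb Z^2$. Its biases $\theta_i$ and weights $w_{ij}$ are invariant under translation of the cells. We require that $w_{ii}=0$ and that each unit is involved in finitely many nonzero weights.

An instance is a square of cells together with a set $\mathcal U$ of *active* units in it. For an activation $a:\mathbb R\to\mathbb R$, a *$\delta$-solution* is a family $(u_i)_{i\in\mathcal U}$ such that
$$\Big|u_i-a\Big(\theta_i+\sum_{j\in\mathcal U}w_{ij}u_j\Big)\Big|\le\delta\qquad\text{for all }i\in\mathcal U. \tag{5}$$

**Lemma C.1.** *Suppose that $a(0)=0$, $a(1)=1$ and $|a(t)-a(t')|\le2|t-t'|^{3/4}$. There are a periodic network and $\delta>0$ for which finding a rational $\delta$-solution is PPAD-hard, on squares of polynomial side.*

*Proof.* In Pure-Circuit, nodes take values in $\{0,1,\bot\}$. Each gate involves distinct nodes, and each node is the output of exactly one gate. The gates impose the following constraints.

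- COPY: if the input is a bit, the output equals it.
- NOR: the output is $1$ if both inputs are $0$, and it is $0$ if at least one input is $1$.
- PURIFY: at least one of the two outputs is a bit, and if the input is a bit, both outputs equal it.

Satisfying all gates is PPAD-complete, even when each node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

*Layout.* Let $\pi(t)=\min(1,\max(0,t))$ and
$$\pi_1(t)=\pi(4t-1),\qquad\pi_2(t)=\pi(4t-2),\qquad\pi_3(t)=\pi(2-4t).$$
We build a periodic directed graph in which a vertex of kind $l$ is meant to apply $\pi_l$ to the sum of its active predecessors. Each cell contains eight basic vertices:

- four of kind 1, which serve as COPY gates;
- one of kind 3, which serves as a NOR gate;
- one of kind 1 with two direct successors of kinds 1 and 2, which together serve as a PURIFY gate.

For every ordered pair of basic vertices in adjacent cells, add a *switch* of kind 1, with an edge from the first vertex and an edge to the second.

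Number the gates and the nodes from $1$, and activate gate $g$ in cell $(g,0)$. If node $m$ is an output of $g$ and an input of $g'$, route it up column $g$ to row $m$, along that row, and down column $g'$. A cell above row $0$ meets at most four routes. Give each route its own COPY vertex in each such cell, and activate these vertices and the switches along the route. Every active vertex then has at most two active predecessors.

Suppose that each active vertex has a value within $1/100$ of its intended function of its predecessors. Compute the values to accuracy $1/100$. Read a value as a bit if it is within $1/20$ of that bit, and as $\bot$ otherwise. Then vertices of kind 1 with one active predecessor transmit bits, and vertices of kind 3 satisfy the NOR constraint. The PURIFY constraint also holds: $\pi_2$ transmits bits as well, and $\pi_1=1$ on $[1/2,\infty)$ while $\pi_2=0$ on $(-\infty,1/2]$. Reading each node at the start of its route therefore solves the circuit.

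*Implementation by units.* The function $\bar a(t)=a(t+1)-a(t)$ is continuous and bounded. It is not constant, since otherwise $a(m)=m$ for all integers $m$. So it is not a polynomial, and linear combinations of the functions $t\mapsto\bar a(wt+\theta)$ are uniformly dense among continuous functions on each compact interval (Leshno et al., 1993).

For each kind $l$, choose such a combination $\psi_1$ within $1/400$ of $\pi_l$ on $[-1,3]$. It is bounded on $\mathbb R$. Choose a second combination $\psi_2$ within $1/400$ of $\pi$ on the whole range of $\psi_1$. Then $\psi_2\circ\psi_1$ is everywhere within $1/400$ of $[0,1]$, and it is within $1/200$ of $\pi_l$ on $[-1,3]$.

Both combinations are linear in finitely many terms $a(wt+\theta)$. Replace each vertex by the corresponding two layers of units, and define its value as the linear combination of second-layer units prescribed by $\psi_2$. This gives a periodic network.

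Since $a$ is uniformly continuous, for small $\delta$ any $\delta$-solution gives each vertex a value within $1/400$ of $\psi_2(\psi_1(t))$, where $t$ is the sum of its active predecessors, however large $t$ is. All values thus lie within $1/200$ of $[0,1]$. Hence $t\in[-1,3]$, and the error at each vertex is at most $3/400<1/100$. ∎

### C.2 Coupling windows with one kernel

Fix $W=W_N$ with $N\ge2$. An *assembly* has sites $i=(t,z)\in\{1,\dots,m\}\times\mathbb Z^2$ and blocks $T_{ij}\in\mathbb R^{W\times W}$, invariant under translation of the cells, such that:

- $T_{ij}(p,q)$ depends only on $p-q$, and $T_{ji}=T_{ij}^\top$;
- $T_{ii}=-\mu\,\mathrm{Id}$, with the same $\mu$ at all sites;
- $T_{ij}=0$ for distinct sites of the same type.

Its *mass* $\tau$ is the sum of $|T_{ij}(p,q)|$ over all $j,p,q$ and all $i$ in one cell.

**Lemma C.2.** *Let $k$ be supported in $[-R,R]^2$ with $\|k\|_\infty\ge c_0>0$, and let $P$ be its matrix on $W$. There is $C=C(R,c_0)$ such that the following holds with $M=N^C$. For every assembly of mass $\tau\le1/(2M^2)$, there are $k'\in\ell^1(\mathbb Z^2)$ with $\|k'-k\|_1\le M\tau$, and periodically placed windows $o_i+W$ at mutual distances greater than $r$, such that the block of the convolution by $\delta_0-\check k'*k'$ between windows $i$ and $j$ is $\mathbf 1_{i=j}P+T_{ij}$.*

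*Proof.* Let $\Delta=2N+2R+r$ and
$$o_{(t,z)}=\Delta\big((2^t,0)+2^{m+1}z\big),\qquad\Sigma=\Delta\mathbb Z^2+(W-W).$$
The set $\Sigma$ is symmetric and consists of squares of side $2N-1$ at mutual distances greater than $2R$.

The numbers $2^t-2^{t'}$ with $t\ne t'$ are distinct and nonzero modulo $2^{m+1}$. So $o_i-o_j$ tells whether the two types differ, and if they do, it determines the pair $(i,j)$ up to translation. We can therefore define a function $\sigma$ on $\Sigma$ by
$$\sigma(o_i-o_j+p-q)=-T_{ij}(p,q),$$
and by zero elsewhere. It is even, and $\|\sigma\|_1\le\tau$.

Apply the right inverse of Lemma A.1 on each square of $\Sigma$. After convolution with $\check k$, the result is supported within distance $2R$ of that square, so it vanishes on the others. Summing over the squares gives a linear map $\mathcal R:\ell^1(\Sigma)\to\ell^1(\mathbb Z^2)$ such that $\check k*\mathcal R\psi=\psi$ on $\Sigma$. Its norm is at most $M=N^C$, because passing between $\ell^1$ and $\ell^2$ on one square costs a polynomial factor.

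Consider the map
$$\chi\mapsto\tfrac12\mathcal R\big(\sigma-(\check\chi*\chi)|_\Sigma\big).$$
It sends the ball $\|\chi\|_1\le M\tau$ into itself, with Lipschitz constant at most $M^2\tau\le1/2$. Its fixed point satisfies $\check k*\chi=\frac12(\sigma-\check\chi*\chi)$ on $\Sigma$. The right side is even, so the reflection $k*\check\chi$ has the same values on $\Sigma$. For $k'=k+\chi$ we obtain
$$\check k'*k'=\check k*k+\sigma\quad\text{on }\Sigma .$$
Since $\check k*k$ vanishes on all squares but the central one, this is the claim. ∎

### C.3 An amplifying window

Since $D$ is not conservative, some $D_{N_0}$ with $N_0\ge2$ has a nonsymmetric Jacobian.

Choose a well-posed kernel $k^+$ and an ill-posed kernel $k^-$ within $\frac12\min(\eta,\|k_c\|_1)$ of $k_c$. The kernels on the segment between them satisfy the hypotheses of Lemma C.2 with common $R$ and $c_0$.

By Proposition 3.4(ii) and (iii), for each integer $\nu$ there is $N_\nu\ge N_0$ with $\gamma_{N_\nu}(k^-)<N_\nu^{-\nu}$. As $\gamma_{N_\nu}(k^+)>0$, continuity gives a kernel $k_\nu$ on the segment such that
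$$0<\gamma_{N_\nu}(k_\nu)<N_\nu^{-\nu}. \tag{6}$$
Along a subsequence, $k_\nu$ converges to some $k_*$.

We now write $N,k,\gamma$ for the terms of this sequence. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend neither on $\nu$ nor on the instance to be encoded. The notation $o(1)$ refers to $\nu\to\infty$ and is uniform over instances.

Let $\Phi=D\circ\Theta^{-1}$ on $\mathbb R^{W_N}$. Thus $\Phi(b)$ is the unique output of a window that receives the input $b$. This map is bounded and Lipschitz, so
$$H=\sup_{b\ne b'}\frac{\|\Phi(b)-\Phi(b')\|}{\|b-b'\|^{3/4}}<\infty .$$
To bound $H$ from below, pick $v$ and a unit vector $u$ with $\|J_\Theta(v)u\|\le2\gamma$, and let $v'=v+\gamma u$. Then $\|\Theta(v')-\Theta(v)\|\le C\gamma^2$. The identity
$$v'-v=P(D(v')-D(v))+\Theta(v')-\Theta(v)$$
gives $\|D(v')-D(v)\|\ge c\gamma$ for large $\nu$. Hence $H\ge c\gamma^{-1/2}$.

Choose inputs $b^0,b^1$ whose quotient is at least $H/2$, and set
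$$\rho=\|b^1-b^0\|,\qquad S=\|\Phi(b^1)-\Phi(b^0)\|\le2BN,\qquad\kappa=\rho/S .$$
From $\rho\le(2S/H)^{4/3}$ we get $\kappa\le CN^{1/3}\gamma^{2/3}$. By (6),
$$N^{C'}\kappa^{c'}=o(1)\qquad\text{for all fixed }C',c'>0. \tag{7}$$
The rescaled response $\varphi(z)=\big(\Phi(b^0+\rho z)-\Phi(b^0)\big)/S$ satisfies
$$\varphi(0)=0,\qquad\|\varphi(z)-\varphi(z')\|\le2\|z-z'\|^{3/4}. \tag{8}$$

Both $e=(b^1-b^0)/\rho$ and $e'=\varphi(e)$ are unit vectors. The scalar functions $a_\nu(t)=\langle e',\varphi(te)\rangle$ satisfy the hypotheses of Lemma C.1. By the Arzelà–Ascoli theorem, along a further subsequence they converge locally uniformly to a function $a$ that satisfies them too. We fix the network $(w_{ij},\theta_i)$ and the tolerance $\delta$ that Lemma C.1 provides for $a$. These do not depend on $\nu$.

### C.4 Two nearly linear windows

By Proposition 3.4(i) and (iii), the map $D\circ\Theta^{-1}$ for the kernel $k$ is also globally defined on the smaller windows $W_1$ and $W_{N_0}$. We choose on each an operating point $v_*$, independent of $\nu$, at which $\mathrm{Id}-PJ_D$ is invertible for the limit kernel $k_*$.

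On $W_1$, the derivative $D_1'$ is continuous, vanishes at $0$ and is positive somewhere. Choose $v_*$ where it is positive and so small that $|P|D_1'(v_*)\le1/2$ for $k_*$.

On $W_{N_0}$, Assumption 3.1(2) gives $J_D(v)=J_D(v_+)$ and $J_D(0)=0$. So the open set where $J_D$ is nonsymmetric meets the open positive orthant. For $k_*$, the function $\det(\mathrm{Id}-PJ_D(v))$ is analytic on that orthant and tends to $1$ as $v\to0$. It is therefore nonzero on a dense subset. Choose $v_*$ where the determinant is nonzero and $J_D$ is nonsymmetric.

In both cases, for large $\nu$, the matrix $J_\Theta(v_*)$ has a uniformly bounded inverse and $J_\Theta$ is uniformly Lipschitz. The local inverse of $\Theta$ thus exists on a ball of uniform radius, and it agrees with the global inverse. With $J=J_D(v_*)$ and $G=J(\mathrm{Id}-PJ)^{-1}$, we get
$$D\big(\Theta^{-1}(\Theta(v_*)+h)\big)-D(v_*)=Gh+O(\|h\|^2)\qquad\text{for }\|h\|\le c. \tag{9}$$

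We call the first window a *pixel relay*. Its gain is a scalar $g_0\in[c,C]$. We call the second a *twist* and keep the letter $G$ for its gain. Since $P$ is symmetric,
$$G-G^\top=(\mathrm{Id}-J^\top P)^{-1}(J-J^\top)(\mathrm{Id}-PJ)^{-1},$$
which has a nonzero limit. So there are two pixels $q,q'$ with $G_{qq'}-G_{q'q}\ge c$ for large $\nu$. Let $\tilde G$ be the $2\times2$ principal submatrix of $G$ on $(q,q')$, and define
$$\beta=\kappa^{1/8},\qquad K=(g_0^{-1}\mathrm{Id}-\beta^2\tilde G)^{-1},\qquad\omega=K_{12}-K_{21},\qquad\alpha=\sqrt{\kappa/\omega}.$$
We have $\omega=\beta^2(G_{qq'}-G_{q'q})\det K$, which lies between $c\beta^2$ and $C\beta^2$. Consequently,
$$\alpha=O(\kappa^{3/8}),\qquad K=\omega\begin{pmatrix}0&1\\0&0\end{pmatrix}+K_s, \tag{10}$$
where $K_s$ is symmetric and bounded.

### C.5 The assembly

Each site has a set of *live* pixels: $W_N$ for an amplifier, $W_1$ for a pixel relay, and $W_{N_0}$ for a twist. All other pixels will be switched off. Thus only one column matters in a block that leaves a pixel relay. That column can be any vector, since we can extend it along the diagonals to a Toeplitz block. We say that the relay is *coupled by* this vector. The reverse block is always the transpose.

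**Amplifiers.** There is one amplifier for each unit of the network.

**Links.** For each pair $(i,j)$ with $w_{ij}\ne0$, add two pixel relays and a twist. Couple the first relay to amplifier $i$ by $\alpha w_{ij}e$, and to pixel $q$ of the twist with weight $\beta$. Couple the second relay to amplifier $j$ by $\alpha e'$, and to pixel $q'$ of the twist with weight $\beta$.

Let $U_{ij}$ be the two-column matrix, with rows indexed by all amplifier pixels, whose first column is $w_{ij}e$ at site $i$ and whose second column is $e'$ at site $j$.

**Compensation.** For a large constant $C_0$ we can write
$$C_0\,\mathrm{Id}-\sum_{(i,j)}U_{ij}K_sU_{ij}^\top=\sum_lV_lV_l^\top, \tag{11}$$
where $(V_l)$ is a periodic family of $O(N^2)$ vectors per cell, each of norm $O(1)$ and supported on at most two amplifiers. Indeed, for each link, a constant multiple of the identity on its two amplifiers dominates $U_{ij}K_sU_{ij}^\top$. Diagonalize each of these differences. Since each amplifier belongs to a bounded number of links, what remains is a nonnegative multiple of the identity on each amplifier, which we diagonalize as well.

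For each $l$, add a pixel relay coupled to the amplifiers by $\alpha g_0^{-1/2}V_l$. Finally, set $\mu=C_0\alpha^2$.

Giving each site of a cell its own type, we obtain an assembly of mass at most $N^C(\alpha+\beta)$. By (7), Lemma C.2 applies for large $\nu$ and yields $k'$ with $\|k'-k\|_1=o(1)$. This $k'$ does not depend on the instance.

### C.6 The reduction

**The observation.** Let $\mathcal U$ be an instance of Lemma C.1. Activate the amplifiers in $\mathcal U$, together with every link and every compensation relay attached to one of them. After a translation, all active sites fit in an image of polynomial side, because $\nu$ will be fixed.

Each active site has a reference input $b_i^*$ and a reference output $x_i^*$ on its live pixels. They are $b^0$ and $\Phi(b^0)$ for an amplifier, and $\Theta(v_*)$ and $D(v_*)$ for the other sites. Put $x^*=0$ everywhere else. On the live pixels of an active site, define
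$$b_i=b_i^*-\sum_jT_{ij}x_j^*+\rho\,\theta_ie,$$
where the last term is present only for amplifiers. On all remaining pixels, set $b=-(1+\|k'\|_1^2)B-2$.

Let $k''$ be any rational kernel with $\|k''-k'\|_1<\varepsilon_0$, where $\varepsilon_0$ is chosen below, and let $A''$ be its convolution matrix on the whole image. The entries of $b$ take finitely many values, determined by the type of a site and by the activity of the sites coupled to it. A finite table therefore gives a rational $b''$ with $\|b''-b\|_\infty\le\varepsilon_0$. The reduction outputs
$$y=A''(A''^\top A'')^{-1}b'' .$$
This is well defined by Lemma A.1 and computable in polynomial time.

**Decoupling the windows.** Let $\tilde x$ be any solution of $\mathrm{Deblur}(D,k'')$ for this $y$, at accuracy $\varepsilon_0$. Put $v=\tilde x-A''^\top A''\tilde x+b''$ and $x=D(v)$. Then $\|x-\tilde x\|_\infty\le\varepsilon_0$, and on the image
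$$v=(\delta_0-\check k'*k')*x+b+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le C\varepsilon_0 .$$
Choose a rational $\varepsilon_0$, depending on $\nu$, so small that $\|\mathrm{err}\|_\infty\le1$ and $\|\mathrm{err}_i\|\le\alpha^3S$ on each window.

Outside the live pixels of active sites, the choice of $b$ gives $v<0$. By Assumption 3.1(2), these pixels have zero output and no influence. The windows are more than $r$ apart, so $D$ acts on each of them separately. Writing $\xi=x-x^*$, Lemma C.2 shows that each active site solves equation (3) on its live window, for the kernel $k$, with input $b_i^*+h_i$, where
$$h_i=\sum_jT_{ij}\xi_j+\rho\,\theta_ie+\mathrm{err}_i. \tag{12}$$
Again the middle term is present only for amplifiers. Inactive sites have $\xi_i=0$.

**Eliminating the relays.** Let $\xi^{\rm a}$ collect the deviations of all amplifiers, and set
$$X=S+\max_{i\in\mathcal U}\|\xi_i\|\le4BN .$$
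Outputs are bounded, so by (7) every relay and twist has $\|h_i\|=o(1)$. Hence (9) applies to all of them.

Consider an active link. Let $\zeta\in\mathbb R^2$ be the deviation of its two relays, and $\zeta'$ that of its twist. By (9) and (12),
$$\|\zeta\|+\|\zeta'\|\le C\alpha X+C(\beta+\mu)(\|\zeta\|+\|\zeta'\|).$$
So these deviations and their inputs are $O(\alpha X)$. The quadratic remainders, the terms containing $\mu$, and the errors are then all $O(N\alpha^2X)$. We obtain
$$\zeta=g_0\Big(\alpha U_{ij}^\top\xi^{\rm a}+\beta\binom{\zeta'_q}{\zeta'_{q'}}\Big)+O(N\alpha^2X),\qquad\binom{\zeta'_q}{\zeta'_{q'}}=\beta\tilde G\zeta+O(N\alpha^2X).$$
Therefore $\zeta=\alpha KU_{ij}^\top\xi^{\rm a}+O(N\alpha^2X)$, and the link sends the amplifiers the input
$$\alpha U_{ij}\zeta=\alpha^2U_{ij}KU_{ij}^\top\xi^{\rm a}+O(N\alpha^3X).$$
In the same way, compensation relay $l$ sends them $\alpha^2V_lV_l^\top\xi^{\rm a}+O(N\alpha^3X)$.

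An active amplifier receives $O(N^2)$ such contributions, together with $-\mu\xi_i$. By (11), the terms containing $K_s$, $V_l$ and $\mu$ cancel. Using (10) and $\alpha^2\omega=\kappa$, we are left with the one-way coupling
$$h_i=\Big(\rho\,\theta_i+\kappa\sum_{j\in\mathcal U}w_{ij}\langle e',\xi_j\rangle\Big)e+O(N^3\kappa^{9/8}X),\qquad i\in\mathcal U. \tag{13}$$

**Reading the solution.** For $i\in\mathcal U$, put $z_i=h_i/\rho$ and $u_i=\langle e',\xi_i\rangle/S$. By the definition of $\varphi$, we have $\xi_i=S\varphi(z_i)$ and $u_i=\langle e',\varphi(z_i)\rangle$.

Let $Z=\max_{i\in\mathcal U}\|z_i\|$. By (8), $X\le S(1+2Z^{3/4})$. Divide (13) by $\rho=\kappa S$ and use $N^3\kappa^{1/8}=o(1)$ to get
$$z_i=\Big(\theta_i+\sum_{j\in\mathcal U}w_{ij}u_j\Big)e+o(1)\,(1+Z^{3/4}).$$
Since $|u_j|\le2Z^{3/4}$, this implies $Z\le C(1+Z^{3/4})$, so $Z$ is bounded by a constant. The quantities $\theta_i+\sum_jw_{ij}u_j$ thus lie in a fixed compact interval. By (8) and the locally uniform convergence $a_\nu\to a$,
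$$u_i=a_\nu\Big(\theta_i+\sum_{j\in\mathcal U}w_{ij}u_j\Big)+o(1)=a\Big(\theta_i+\sum_{j\in\mathcal U}w_{ij}u_j\Big)+o(1),$$
uniformly over instances and over solutions $\tilde x$.

Now fix $\nu$ so large that this error is at most $\delta/2$ and $\|k'-k\|_1<\eta/4$. Then fix $\varepsilon_0<\eta/4$ as required above, and let $\mathcal B$ be the open ball of radius $\varepsilon_0$ around $k'$. It lies within $\eta$ of $k_c$.

After decreasing $\varepsilon_0$ if necessary, the numbers $u_i$ can be computed from $\tilde x$ to any prescribed constant precision, using finitely many fixed rational constants. Since $a$ is uniformly continuous, sufficiently precise approximations satisfy (5). By Lemma C.1, $\mathrm{Deblur}(D,k'')$ is PPAD-hard at accuracy $\varepsilon_0$ for every rational kernel $k''\in\mathcal B$. ∎

## Appendix D. Proofs of Corollaries 4.4 and 4.5

For the kernel $\sqrt\lambda\,\delta_0$ we have $P=(1-\lambda)\mathrm{Id}$, and so $\gamma_N\ge1-|1-\lambda|\Lambda$. Hence $k^+=\sqrt{\lambda_+}\,\delta_0$ is admissible and well-posed when $\lambda_+<1$ is close to $1$. By connectedness, any segment of nonzero kernels from $k^+$ to an ill-posed kernel contains a threshold kernel.

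*Corollary 4.4.* Part (i) follows from Theorem 4.1. For part (ii), let $k^-$ be admissible and ill-posed. Changing its sign does not change $P$, so we may assume that the segment from $k^+$ to $k^-$ avoids $0$. The segment consists of admissible kernels and contains a threshold kernel. Admissibility is an open condition in $\ell^1$, and rational kernels are dense in $\ell^1$. Theorem 4.2 with a small $\eta$ gives the result. ∎

*Corollary 4.5.* Let $\vartheta>1$ be a real eigenvalue of $J_D(v)$, and put $\lambda_-=1-1/\vartheta\in(0,1)$. For the kernel $\sqrt{\lambda_-}\,\delta_0$, the matrix $\mathrm{Id}-PJ_D(v)$ is singular, so this kernel is ill-posed by Proposition 3.4. Thus $\sqrt{\lambda_c}\,\delta_0$ is a threshold kernel for some $\lambda_c$ between $\lambda_-$ and $\lambda_+$. It is admissible and $D$ is not conservative, so Theorem 4.2 with a small $\eta$ applies. ∎
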